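# The Limits of Neural Low-Degree Filtering: A Rank–Sample Law for Hierarchical Targets on the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural Low-Degree Filtering (Neural LoFi) keeps the leading eigenvectors of a label-weighted covariance of random features. It was proposed that this step recovers $d^\varepsilon$ hidden polynomials of degree $q$ from about $d^{q+\varepsilon}$ samples. We determine how far this extends, for spherical inputs, infinite width, random hidden polynomials and bounded even links with a nondegenerate quadratic part.

Suppose first that the features are centered, the link is Lipschitz on the typical range of its input, and the activation has a linear component, as ReLU does. Then a filter of rank $d^{1-\Omega(1)}$ fails at *every* sample size $n\ge d^q$, including $n=\infty$: no function of its output asymptotically beats the constant predictor. Next, for $\varepsilon<q/2$ and any fixed activation with a degree-$q$ component, we prove a rank–sample law for keeping the planted directions, sharp in the exponent outside an explicit window. For $q\ge3$ and rank $d^\varepsilon$ with $\varepsilon<1$, every such activation discards them at sample exponents between $q+\varepsilon$ and $\lceil3q/2\rceil-1+\varepsilon$. Finally, for hidden features of comparable strength, population whitening restores the exponent $q+\varepsilon$ when $\varepsilon<(q+1)/2$. Deleting the lower degrees restores it for all $\varepsilon<q$.

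## 1 Introduction

A layer of a deep network has to decide what to pass on before the layers above it have learned anything. Dandi, Vilucchio, Arnaboldi, Tabanelli and Krzakala [1] model this decision by a spectral rule. Their Neural LoFi lifts the input through random nonlinear features $z$, forms $\widehat{\mathbb E}_n[y\,z\otimes z]$, and keeps the $k$ eigenvectors with the largest absolute eigenvalues.

Their main quantitative example is a target that depends on $d^\varepsilon$ hidden polynomials of degree $q$. An estimator built on the explicit degree-$q$ basis is expected to find them with $d^{q+\varepsilon}$ samples [2,3]. The appeal of Neural LoFi is that generic random features should do as well.

Theorem 3 of [1] supports this for $q=2$ and $\varepsilon<1/2$, using an activation whose constant and linear components are removed. The same rate is asserted there for every $q$. That theorem controls one block of the operator, compressed to the planted subspace. It leaves open how the planted directions rank against the rest of the spectrum.

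*For which activations, ranks and sample sizes does the filter keep the hidden features? When it does not, can later layers repair the loss?*

There are two obstructions. Low-degree features have large variance, so their sampling noise outranks the signal. Also, a product of random polynomials has small low-degree components. These explain a vanishing fraction of the label, but the filter weights them so heavily that they can outrank the signal even with infinite data.

Theorem 1 turns both effects into a rank–sample law. Theorem 2 shows that, for activations with a linear component and sublinear rank, no later computation can repair the loss. Theorem 3 shows that an unsupervised correction removes both obstructions. Section 2 defines the model, Section 3 states the results, and the appendices contain the proofs.

## 2 Neural LoFi on a hierarchical target

### 2.1 Setup

Fix $q\ge2$ and $\varepsilon>0$, and let $d\to\infty$. The input $x$ is uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$. Let $Y_j(x)\in\mathbb R^{N_j}$ list an orthonormal basis of spherical harmonics of degree $j$, with $Y_1(x)=x$. Put $D=N_q\asymp d^q$ and $r=\lfloor d^\varepsilon\rfloor$.

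The teacher consists of independent vectors $a_1,\dots,a_r\sim\mathcal N(0,I_D/D)$. The hidden features and the centered label are

$$
h_i(x)=\langle a_i,Y_q(x)\rangle,\qquad y(x)=G(h(x))-\mathbb E_xG(h(x)).
$$

For $g\sim\mathcal N(0,I_r)$, let $B=\mathbb E[G(g)(gg^\top-I)]$. The law of $h$ is invariant under rotations of $\mathbb R^r$, so we may take $B=\operatorname{diag}(b_1,\dots,b_r)$.

**Assumption 1.** The link $G$ is even, $|G|\le1$, and $G$ is $O(1)$-Lipschitz on the ball of radius $2\sqrt r$. Moreover $\max_i|b_i|\lesssim r^{-1/2}$ and $\sum_ib_i^2\gtrsim1$.

This assumption is in force throughout. It covers the link of [1],

$$
G(h)=g^\star\Big(\sum_i\alpha_i(h_i^2-1)/\sqrt2\Big),\qquad g^\star=\tanh,
$$

when the eigenvalues $\alpha_i$ of the second-layer teacher satisfy $\max|\alpha_i|\lesssim r^{-1/2}$ and $\sum\alpha_i^2\asymp1$. Indeed, Gaussian integration by parts gives $b_i=\sqrt2\,\alpha_i\,\mathbb E[(g^\star)']+O(\alpha_i^2)$. Our model is thus the spherical version of the solvable model of [1], which has Gaussian inputs.

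### 2.2 The filter and its kernel

Fix an activation $\sigma\in L^2(\mathcal N(0,1))$ with normalized Hermite coefficients $c_m$. At infinite width, the lift $\sigma(\langle w,x\rangle/\sqrt d)$ with $w\sim\mathcal N(0,I_d)$ has kernel

$$
K(x,x')=\sum_{m\ge0}c_m^2t^m,\qquad t=\langle x,x'\rangle/d.
$$

Up to an isometry, the lifted representation is $z(x)=\bigoplus_j\sqrt{\lambda_j}\,Y_j(x)$. We call the $j$th summand *level $j$* and write $\Pi_j$ for its projector. *Centering* the features means setting $\lambda_0=0$.

Let $m_j$ be the least $m\ge j$ with $m\equiv j\pmod2$ and $c_m\ne0$. If there is none, put $m_j=\infty$; then $\lambda_j=0$. Otherwise, for fixed $j$ (Appendix A),

$$
\lambda_j\asymp d^{-(j+m_j)/2}.\tag{1}
$$

In particular, removing a Hermite coefficient from $\sigma$ need not remove the corresponding level.

As in [1, App. F.2], the filter uses $n$ independent samples to form

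$$
\widehat C=\frac1n\sum_{\mu=1}^ny(x_\mu)\,z(x_\mu)\otimes z(x_\mu).
$$

It outputs $P_kz(x)$, where $P_k$ projects on $k$ eigenvectors of largest absolute eigenvalue. For $n=\infty$ we use $C=\mathbb E_x[y\,z\otimes z]$.

We view $a_i$ as a vector in level $q$, so that $\langle a_i,z\rangle=\sqrt{\lambda_q}\,h_i$. The direction $a_i$ is *kept* if $\|a_i-P_ka_i\|\to0$, and *discarded* if $\|P_ka_i\|\to0$. Limits are in probability over teacher and data, along any deterministic sequence of indices $i$.

## 3 Lessons: rank, depth and whitening

### 3.1 Emergence at a given rank

For rank $k=\lfloor d^\kappa\rfloor$, define

$$
\gamma=\min_{j>\kappa}\frac{j+m_j}2,\qquad \bar m=\min_{j>\kappa}m_j.
$$

For noninteger $\kappa$, $d^{-\gamma}$ is the largest variance shared by many more than $k$ lifted features.

**Theorem 1 (Rank–sample law).** Assume $c_q\ne0$ and $\varepsilon<q/2$. Let $n=\lfloor d^\alpha\rfloor$ with $q+\varepsilon<\alpha\le\infty$, and let $\kappa\in(0,q)$ be noninteger. With or without centering:

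1. If $\alpha<2q+\varepsilon-\gamma$, or if $2\gamma<q+\varepsilon$, then $a_i$ is discarded.
2. If $\alpha>2q+\varepsilon-\gamma$ and $\kappa+\bar m>q+\varepsilon$, then $a_i$ is kept whenever $|b_i|\gtrsim r^{-1/2}$.

The theorem compares the signal $\rho$ with a floor $\theta$:

$$
\rho=d^{-q}r^{-1/2},\qquad \theta^2=\frac{d^{-\gamma}}n+\frac{d^{-2\gamma}}D.\tag{2}
$$

The first term of $\theta^2$ is a rank-dependent form of the noise floor of [1, Theorem 5]. The second comes from the teacher and does not decrease with $n$.

Apart from the boundary value of $\alpha$, the theorem leaves open only the window $\kappa+\bar m\le q+\varepsilon\le2\gamma$ above the sample threshold. Optimizing over the activation gives the following.

**Corollary 1 (The best activation).** In the setting of Theorem 1, let $j$ be the least integer above $\kappa$ with $j\equiv q\pmod 2$, and put

$$
\alpha_\star=\frac{3q-j}2+\varepsilon.
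$$

If $\alpha<\alpha_\star$, every activation with $c_q\neq0$ discards $a_i$. If $\alpha>\alpha_\star$ and $\kappa>\varepsilon$, the Hermite activation $H_q$ keeps every $a_i$ with $|b_i|\gtrsim r^{-1/2}$.

*Proof.* Since $m_j\le q$, we have $\gamma\le(j+q)/2$. For $H_q$ equality holds and $\bar m=q$. ∎

At the rank $k=r$ used in [1], with $\varepsilon<1$, this gives $\alpha_\star=\lceil3q/2\rceil-1+\varepsilon$. That equals $q+\varepsilon$ only for $q=2$. For larger $q$, reaching the exponent $q+\varepsilon$ requires $\kappa>q-2$.

The experiments of [1] use ReLU without its constant and linear components. This activation has $\gamma=2$ for $\kappa<2$. For even $q\ge4$ it therefore discards the planted directions at these ranks even when $n=\infty$.

> *A feature can be statistically visible and still be discarded, because many directions of larger variance are ranked before it.*

### 3.2 Why depth cannot repair the filter

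A small overlap does not exclude that later layers amplify a faint trace of the signal. The next theorem does.

**Theorem 2 (Failure at every depth).** Assume $c_1\ne0$ and center the features. Let $\varepsilon>0$ and $\kappa<1$ be fixed, $1\le k\le d^\kappa$, and $d^q\le n\le\infty$. For every $\delta>0$, with probability tending to one,

$$
\inf_{\psi\ \mathrm{measurable}}\mathbb E_x\big(y-\psi(P_kz(x))\big)^2\ \ge\ \mathbb E_xy^2-d^\delta\sqrt{k/d},
$$

and $\mathbb E_xy^2$ is bounded below by a positive constant.

The function $\psi$ may depend on the teacher and the training set. It includes any number of later layers, with any widths, normalizations and amounts of data. The restriction $\kappa<1$ is natural, since $d$ linear features already determine $x$.

The mechanism is easy to see for $q=2$. Write $h_i=x^\top A_ix$. The label contains a quadratic form whose matrix is proportional to the traceless part of $\sum_ib_iA_i^2$. This term has variance only $O(1/d)$. Yet it gives the linear features eigenvalues of order $d^{-2}$, while the hidden features have eigenvalues of order $d^{-2}r^{-1/2}$. So the removal of the linear component in [1] cannot be dispensed with.

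### 3.3 Whitening restores the rate

Both obstructions come from levels whose variance exceeds $\lambda_q$.

**Theorem 3 (Recovery without dominant low degrees).** Let $z=\bigoplus_{j\ge1}\sqrt{\lambda_j}Y_j$ have any weights satisfying

$$
\sum_j\lambda_jN_j\lesssim1,\qquad \max_j\lambda_j\lesssim\lambda_q\asymp d^{-q}.
$$

Assume $\min_i|b_i|\gtrsim r^{-1/2}$ and $n\ge d^\alpha$ with $\alpha>q+\varepsilon$. Suppose that either

- $\varepsilon<(q+1)/2$, or
- $\varepsilon<q$ and $\lambda_j=0$ for all $j<q$.

Then $\|P_r-P_\star\|\to0$ in probability, where $P_\star$ projects on $\operatorname{span}(a_1,\dots,a_r)$.

The first case applies to every centered lift with $c_q\ne0$ after the replacement $\lambda_j\mapsto d^{-q}\lambda_j/(\lambda_j+d^{-q})$. This is a rescaled population version of the regularized whitening in [1, App. C].

The second case includes the centered activation of [1] at $q=2$. It gives recovery by the eigenvectors of the full operator for all $\varepsilon<2$.

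### 3.4 Further related works

**Hierarchical polynomial targets —** Learning nonlinear features with three-layer networks was studied in [4,5]. Tabanelli et al. [2] introduced the explicit Hermite estimator. They prove bounds on its projected moments and conjecture the spectral recovery step. Wortsman-Zurich et al. [3] obtain recovery thresholds for that estimator with power-law feature strengths. In both, the estimator works in a single degree, so the competition between degrees in Theorems 1 and 2 is absent. Theorem 3 includes a spherical form of the recovery step.

**Limits of forward filtering —** Dandi et al. [6] show that backward coupling recovers directions that are invisible to the forward operator. Here the hidden directions are visible, and are even approximate eigenvectors (Lemma 3). They are lost through the ranking.

**Kernel spectra and proof tools —** Spectra such as (1) are standard in high-dimensional kernel theory [7]. The large eigenvalues created by trace contractions appear in [8] and [1], where they are controlled on the planted subspace. Our estimates use the matrix chaos inequality of [9,10]. Lemma 6 is a localized integration by parts of the kind used in [13].

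## 4 Conclusion

On the sphere and at infinite width, generic random features do not inherit the rate $d^{q+\varepsilon}$ of the explicit polynomial estimator. A low-rank filter can require polynomially more samples, or fail at every sample size. Population whitening removes the problem in the range of Theorem 3.

We have not treated Gaussian inputs, finite width, or the window left by Theorem 1. Theorem 1 concerns directions in feature space, and only Theorem 2 bounds the prediction error of later layers. Extending that bound to activations without a linear component is open.

## References

[1] Y. Dandi, M. Vilucchio, L. Arnaboldi, H. Tabanelli, F. Krzakala. Deep learning as neural low-degree filtering: a spectral theory of hierarchical feature learning. arXiv:2605.13612.

[2] H. Tabanelli, Y. Dandi, L. Pesce, F. Krzakala. Deep learning of compositional targets with hierarchical spectral methods. arXiv:2602.10867.

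[3] A. Wortsman-Zurich, H. Tabanelli, Y. Dandi, F. Krzakala, B. Loureiro. Scaling laws from sequential feature recovery: a solvable hierarchical model. arXiv:2605.14567.

[4] E. Nichani, A. Damian, J. D. Lee. Provable guarantees for nonlinear feature learning in three-layer neural networks. NeurIPS, 2023.

[5] Z. Wang, E. Nichani, J. D. Lee. Learning hierarchical polynomials with three-layer neural networks. ICLR, 2024.

[6] Y. Dandi, M. Vilucchio, H. Tabanelli, F. Krzakala. Neural LoFi with backward coupling. arXiv:2610.32849.

[7] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. Ann. Statist., 2021.

[8] G. Wen, H. Hu, Y. M. Lu, Z. Fan, T. Misiakiewicz. When does Gaussian equivalence fail and how to fix it. Preprint, 2025.

[9] U. Haagerup, G. Pisier. Bounded linear operators between C\*-algebras. Duke Math. J., 1993.

[10] A. Bandeira, K. Lucca, P. Nizić-Nikolac, R. van Handel. Matrix chaos inequalities and chaos of combinatorial type. STOC, 2025.

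[11] J. Tropp. An introduction to matrix concentration inequalities, Chapter 7. Found. Trends Mach. Learn., 2015.

[12] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett., 2001.

[13] V. Bally, L. Caramellino. On the distances between probability density functions. Electron. J. Probab., 2014.

## A Preliminaries

Write $X\prec X'$, or $X'\succ X$, if $\mathbb P(X>d^\delta X')\to0$ for every $\delta>0$. For operators, $\mathsf s_k$ is the $k$th singular value, $\|\cdot\|$ the operator norm, and $\|\cdot\|_p$ the Schatten norm.

**Spherical harmonics.** We have $\langle Y_j(x),Y_j(x')\rangle=N_jQ_j(t)$, where $Q_j$ is the Gegenbauer polynomial with $|Q_j|\le Q_j(1)=1$. Put $Q=Q_q$, and $\langle f\rangle=\mathbb Ef(t)$ for independent $x,x'$. The kernel $f(t)$ acts on degree $j$ as the scalar $\langle fQ_j\rangle$, and $\langle Q_j^2\rangle=1/N_j$.

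The moments of $\sqrt d\,t$ converge to Gaussian moments, and $d^{j/2}Q_j(\cdot/\sqrt d)$ converges to the monic Hermite polynomial $\mathrm{He}_j$. Hence, for fixed degrees,

$$
\langle|Q_{j_1}\cdots Q_{j_s}|\rangle\lesssim d^{-(j_1+\dots+j_s)/2}.\tag{3}
$$

To obtain (1), write $\lambda_j=\sum_mc_m^2\langle t^mQ_j\rangle$. Each $\langle t^mQ_j\rangle$ is nonnegative and vanishes unless $m\ge j$ and $m\equiv j\pmod 2$. For $m\ge m_j$ it is $O(d^{-(j+m_j)/2})$ by Cauchy–Schwarz, uniformly in $m$. For $m=m_j$ the Gaussian limit gives the matching lower bound.

Let $\Sigma=\mathbb E_x[z\otimes z]=\sum\lambda_j\Pi_j$ and $J=4q$. Since $|y|\le2$ and $\lambda_j\lesssim1/N_j$ uniformly in $j$, Cauchy–Schwarz gives

$$
\|C\Pi_{>J}\|\lesssim D^{-2}.\tag{4}
$$

Also $y(-x)=y(x)$, so $C_{jl}=\Pi_jC\Pi_l$ vanishes when $j+l$ is odd.

**Averaging over the teacher.** For fixed $x,x'$, the vectors $h(x),h(x')$ are standard Gaussian with correlation $Q(t)$. If $F$ has squared norm $w_m$ in Hermite degree $m$, Mehler's formula gives

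$$
\mathbb E_a[F(h(x))F(h(x'))]=\sum_mw_mQ(t)^m.\tag{5}
$$

Applied to $G$ and $G^2$, this shows that their averages over $x$ are within $O_{\mathbb P}(D^{-1/2})$ of their Gaussian means. Thus $\mathbb E_xy^2\ge\frac12\sum b_i^2-o_{\mathbb P}(1)$, which is bounded below.

**Three known inequalities.**

*Matrix chaos* [9,10]. Let $T_{uv}=T_{vu}$ be rectangular matrices, $g$ a standard Gaussian vector, and $Z=\sum g_ug_vT_{uv}$. For even $p$,

$$
(\mathbb E\|Z-\mathbb EZ\|_p^p)^{1/p}\le C_p\max\Big\{\big\|(\textstyle\sum T_{uv}T_{uv}^*)^{1/2}\big\|_p,\ \big\|(\sum T_{uv}^*T_{uv})^{1/2}\big\|_p,\ \|(T_{uv})_{u,v}\|_p\Big\}.\tag{6}
$$

We call these the row, column and mixed terms. The last is the norm of a block matrix. The cited inequality is for two independent Gaussian vectors. It implies (6) by Jensen's inequality, since $Z(g)-Z(g')=\sum(g+g')_u(g-g')_vT_{uv}$.

*Bernstein* [11]. Let $\xi_\mu$ be i.i.d. centered matrices with $\|\xi\|\le R$, with $\|\mathbb E\xi\xi^*\|,\|\mathbb E\xi^*\xi\|\le v$, and with $\mathbb E\|\xi\|_2^2\le d^{O(1)}v$. Then

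$$
\mathbb E\Big\|\sum_{\mu\le n}\xi_\mu\Big\|\lesssim\sqrt{nv\log d}+R\log d.
$$

The bound does not depend on the ambient dimension, so it extends to Hilbert–Schmidt operators. In particular, if $\Pi$ is a sum of level projectors and $\|\Pi\Sigma\|\lesssim d^{-\beta}$, then

$$
\|\Pi(\widehat C-C)\Pi\|\prec\sqrt{d^{-\beta}/n}+1/n.\tag{7}
$$

*Carbery–Wright* [12]. A nonzero, nonnegative polynomial $f$ of degree at most four in Gaussian variables satisfies $\mathbb P(f\le\eta\,\mathbb Ef)\le C\eta^{1/4}$.

## B The spectrum of the label-weighted operator

### B.1 Population blocks

The first lemma uses only upper bounds $\lambda_j\lesssim d^{-(j+m_j)/2}$ with integers $m_j\ge j$. Put $S=\lambda_q\sum_ib_ia_ia_i^\top$.

**Lemma 1.** Fix $1\le j\le l\le J$, and let

$$
\nu_{jl}=d^{-q/2-\min(j,q)/2-(m_j+m_l)/4}.
$$

(a) $\|C_{jl}\|\prec\nu_{jl}+\rho$.

(b) Suppose $m\le\min(m_j,m_l,q)$ and $k'/(rd^{q-m})\to\infty$. Then $\mathsf s_{k'}(C_{jl})\le O_{\mathbb P}(d^\delta\nu_{jl})+o_{\mathbb P}(\rho)$ for every $\delta>0$.

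(c) If $\max(m_j,m_l)>q$, then $\|C_{jl}\|\prec\nu_{jl}+d^{-1/4}\rho$.

(d) $\|C_{qq}-S\|\prec D^{-3/2}+(d^{-1/2}+r/D)\rho$.

*Proof.* Since $G$ is even, $y=y_2+y_4$, where $y_2$ comes from Hermite degree two of $G$ and $y_4$ from degrees at least four. Both are centered in $x$. Split $C=C^{(2)}+C^{(4)}$ accordingly.

By (5), the teacher covariance of $y_4$ is at most $Q^4+\langle Q^4\rangle$ in absolute value. So (3) gives

$$
\mathbb E\|C^{(4)}_{jl}\|_2^2\lesssim\lambda_j\lambda_lN_jN_l\,d^{-2q-(j+l)/2}\lesssim d^{-2q-(m_j+m_l)/2}\le\nu_{jl}^2.\tag{8}
$$

Next, $y_2=\frac12\sum_ib_i(h_i^2-|a_i|^2)$. Write $a_i=g_i/\sqrt D$, $Y=Y_q$ and $z_j=\Pi_jz$. Then

$$
C^{(2)}_{jl}=\sum_{i,u,v}g_{iu}g_{iv}T^i_{uv},\qquad T^i_{uv}=\frac{b_i}{2D}\,\mathbb E_x[(Y_uY_v-\delta_{uv})z_jz_l^\top],
$$

where $Y_u$ denotes a coordinate of $Y$. This chaos has mean zero because $|Y|^2=D$. We bound the terms of (6).

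*Row and column terms.* The addition formula gives

$$
\sum T^i_{uv}T^{i*}_{uv}=\frac{\sum b_i^2}4\,\lambda_j\lambda_lN_l\,\langle(Q^2-1/D)Q_jQ_l\rangle\,I.
$$

By (3), the scalar is $O(d^{-q-j-(m_j+m_l)/2})=O(\nu_{jl}^2)$. The column term has $N_j$ in place of $N_l$. Both terms are therefore $O(d^{J/p}\nu_{jl})$.

*Mixed term.* The block matrix is the direct sum over $i$ of

$$
\frac{b_i}2\Big(\frac1D\mathbb E_x[(Y\otimes z_j)(Y\otimes z_l)^\top]-\mathbf 1_{j=l}\frac{\lambda_j}DI\Big).\tag{9}
$$

Let $\Lambda_j$ be the integral operator with kernel $\lambda_jN_jQ_jQ$, the Gram kernel of $Y\otimes z_j/\sqrt D$. By Hölder's inequality, the first matrix in parentheses has Schatten norm at most $(\|\Lambda_j\|_p\|\Lambda_l\|_p)^{1/2}$.

The eigenvalue of $\Lambda_j$ in degree $L$ vanishes unless $|q-j|\le L\le q+j$. By (3), it is

$$
O(d^{-(m_j+q+L)/2}).\tag{10}
$$

Since $m_j+L\ge q$ in this range, $\|\Lambda_j\|\lesssim1/D$. The degrees $L>q-m_j$ have eigenvalues $O(d^{-1/2}/D)$. The other degrees have total multiplicity $O(d^{q-m_j})$, and there are none if $m_j>q$. The identity term in (9) has norm $O(d^{-1}/D)$.

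All dimensions are polynomial in $d$. So the mixed term is $O(d^{O(1)/p}\rho)$, with an extra factor $d^{-1/4}$ in case (c). Taking $p$ large proves (a) and (c).

In case (b), for large $p$ the mixed term is $O((rd^{q-m})^{1/p}\rho)$. Now use (8) and $\mathsf s_{k'}(Z)\le k'^{-1/p}\|Z\|_p$.

For (d), take $m_q=q$ and subtract the coefficients of $S$, which are $\frac{b_i\lambda_q}{2D}(e_ue_v^\top+e_ve_u^\top)$. Their row and column operators have norm $O(\lambda_q/\sqrt D)$. Since $\mathbb E_x[Y\otimes Y]=\operatorname{vec}I$, the matrix (9) becomes

$$
\frac{b_i\lambda_q}{2D}\big(\operatorname{Cov}_x(Y\otimes Y)-I-\mathrm{Swap}\big).
$$

Taking the covariance deletes the degree $L=0$ from (10). This matrix therefore has norm $O(d^{-1/2}\rho)$. Finally, $\|\mathbb ES\|=\lambda_q|\sum b_i|/D\lesssim\rho r/D$. Apply (6) to $C^{(2)}_{qq}-S$. ∎

### B.2 Many large singular values

**Lemma 2.** Fix $j\ge1$ with $\lambda_j>0$, and a finite set of levels $\mathcal I\ni j$ with $\sum_{l\in\mathcal I}\lambda_lN_l\asymp1$. For $n\ge d^q$, the block $X=\Pi_j\widehat C\Pi_{\mathcal I}$ satisfies

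$$
\|X\|_2^2\succ N_j\theta_j^2,\qquad\theta_j^2=\lambda_j/n+\lambda_j^2/D.
$$

If also $\|X\|\prec\theta_j$, then $\mathsf s_k(X)\succ\theta_j$ for $k\le d^\kappa$ with fixed $\kappa<j$.

*Proof.* Put $w=\frac12\sum b_i^2$. By (5),

$$
\mathbb E\|C^{(2)}_{jj}\|_2^2=w\lambda_j^2N_j^2\,\langle(Q^2-1/D)Q_j^2\rangle\asymp\lambda_j^2N_j/D.
$$

Here $d^{q+j}$ times the bracket converges to $\operatorname{Cov}(\mathrm{He}_q^2,\mathrm{He}_j^2)$. This is positive, because both squares have nonnegative Hermite coefficients and a positive coefficient in degree two.

The contribution of $C^{(4)}_{jj}$ is smaller by a factor $D$, by the first inequality in (8). Carbery–Wright then gives $\|C_{jj}\|_2^2\succ\lambda_j^2N_j/D$.

For finite $n$, condition on the teacher. The block $X$ is an average of copies of $\xi=y\,z_j\otimes\Pi_{\mathcal I}z$, with mean $\bar X$ and covariance operator $\Gamma$. Let $f$ be the Gram kernel of $z_j\otimes\Pi_{\mathcal I}z$. Then $f(1)\asymp\lambda_jN_j$ and $\langle f^2\rangle^{1/2}\le f(1)N_j^{-1/2}$.

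Consequently $\|\Gamma\|_2$ and $\|\bar X\|_2^2$ are $o(f(1))$, while $\operatorname{tr}\Gamma=f(1)\mathbb E_xy^2-\|\bar X\|_2^2\asymp f(1)$. In the expansion of $\|X-\bar X\|_2^2$, the diagonal terms sum to $(1+o_{\mathbb P}(1))\operatorname{tr}\Gamma/n$. The off-diagonal sum is centered, with variance at most $2\|\Gamma\|_2^2/n^2$. Also $\langle\bar X,X-\bar X\rangle$ has variance at most $\|\bar X\|_2^2\|\Gamma\|/n$. Hence

$$
\|X\|_2^2=(1+o_{\mathbb P}(1))\big(\|\bar X\|_2^2+\operatorname{tr}\Gamma/n\big),
$$

which proves the first claim. The second follows from $\|X\|_2^2\le k\|X\|^2+N_j\,\mathsf s_k(X)^2$. ∎

### B.3 The planted directions

**Lemma 3.** Under the hypotheses of Theorem 1, $\|\widehat Ca_i-\lambda_qb_ia_i\|=o_{\mathbb P}(\rho)$.

*Proof.* Let $G_0$ be the Gaussian mean of $G$. Then $G(h)h_i=(G_0+b_i)h_i+F(h)$, where $F$ has Hermite degrees at least three and norm at most one. Therefore

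$$
Ca_i=\lambda_q\big(b_i+G_0-\mathbb E_xG(h)\big)a_i+\sqrt{\lambda_q}\,\mathbb E_x[F(h)z].
$$

The centering error is $O_{\mathbb P}(D^{-3/2})$. By (5), the last term has mean squared norm $O(\lambda_q\langle|Q|^3\rangle)=O(d^{-5q/2})$. This is $o(\rho^2)$ because $\varepsilon<q/2$. Finally, $\mathbb E\|(\widehat C-C)a_i\|^2\lesssim\lambda_q/n=o(\rho^2)$ because $\alpha>q+\varepsilon$. ∎

## C Proofs of Theorems 1 and 3

### C.1 Proof of Theorem 1

Let $\Pi$ project on the levels above $\kappa$. Since $c_q\ne0$, both $\gamma$ and $\bar m$ are at most $q$. For $\kappa<j\le l$ of equal parity, $m_l\ge m_j$. So $\nu_{jl}\le d^{-q/2-\gamma}$: this follows from the definition of $\gamma$ if $j\le q$, and from $\gamma\le q$ if $j>q$. Together with (7) and $n\ge d^\gamma$, we get

$$
\nu_{jl}\lesssim\theta,\qquad\|\Pi(\widehat C-C)\Pi\|\prec\theta.\tag{11}
$$

*Part 1.* Either hypothesis gives $\theta\ge d^c\rho$ for some $c>0$. Choose $j>\kappa$ attaining $\gamma$, and take $\mathcal I=\{j,q\}$ in Lemma 2. Then $\theta_j\asymp\theta$. Lemma 1(a) and (11) give $\|X\|\prec\theta$, so $\mathsf s_k(\widehat C)\ge\mathsf s_k(X)\succ\theta$. By Lemma 3,

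$$
\|P_ka_i\|\le\frac{\|\widehat Ca_i\|}{\mathsf s_k(\widehat C)}\prec\frac\rho\theta\le d^{-c}.
$$

*Part 2.* We have $2\gamma>\kappa+\bar m>q+\varepsilon$. With the hypothesis on $\alpha$, this gives $\theta\le d^{-c}\rho$ for some $c>0$.

The operator $\widehat C-\Pi\widehat C\Pi$ has rank $O(d^{\lfloor\kappa\rfloor})=o(k)$. Apply Lemma 1(b), with $m=\bar m$ and $k'=\lfloor k/(2J^2)\rfloor$, to each block with levels in $(\kappa,J]$. By (4), (11) and Weyl's inequality, $\mathsf s_{k+1}(\widehat C)=o_{\mathbb P}(\rho)$. Finally,

$$
\big(\lambda_q|b_i|-\mathsf s_{k+1}(\widehat C)\big)\,\|a_i-P_ka_i\|\le\|\widehat Ca_i-\lambda_qb_ia_i\|=o_{\mathbb P}(\rho),
$$

and $\lambda_q|b_i|\gtrsim\rho$. ∎

### C.2 Proof of Theorem 3

Lemma 1 applies with $m_j=\max(j,2q-j)$, which exceeds $q$ unless $j=q$. For $j\ge q$ we have $\nu_{jl}\le d^{-3q/2}$. For $1\le j<q$ we have $\nu_{jl}\le d^{-q-(q+1)/4}$. In either case of the theorem, every nonzero block thus has $\nu_{jl}\le d^{-c}\rho$ for some $c>0$.

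Parts (c) and (d) of Lemma 1, together with (4) and (7) for $\beta=q$, give $\|\widehat C-S\|=o_{\mathbb P}(\rho)$.

Since $r=o(D)$, the Gaussian matrix $(a_1,\dots,a_r)$ has all singular values $1+o_{\mathbb P}(1)$. Hence $S$ has the same range as $P_\star$, and $\mathsf s_r(S)\gtrsim\rho$. It follows that

$$
\|(I-P_\star)P_r\|\le\|\widehat C-S\|/\mathsf s_r(\widehat C)\to0.
$$

The two projectors have the same rank, which proves the claim. ∎

## D Proof of Theorem 2

We show that the retained features are small smooth perturbations of $k$ linear functions. Such perturbations reveal almost nothing about the other coordinates, while the label is almost a function of those other coordinates.

### D.1 Every retained feature has a linear part

**Lemma 4.** Under the hypotheses of Theorem 2,

$$
\inf\{\|\Pi_1v\|:\ v\in\operatorname{range}P_k,\ \|v\|=1\}\succ1.
$$

*Proof.* Put $\theta^2=1/(dn)+1/(d^2D)$ and $c=\min(\varepsilon/2,1/4)$. Let

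$$
\Pi=\Pi_{\ge2},\qquad X=\Pi_1\widehat C\Pi_1,\qquad Z=\Pi\widehat C\Pi_1.
$$

Every nonzero population block other than $C_{11}$ has $\nu_{jl}\le d^{-q/2-3/2}$. Also $\rho\lesssim d^{-q/2-1-\varepsilon/2}$. Using Lemma 1(a), (4), (7) and $n\ge d^2$, we obtain

$$
\|\widehat C\|\prec\theta,\qquad\|C\Pi\|+\|\Pi\widehat C\Pi\|\prec d^{-c}\theta.\tag{12}
$$

Lemma 2 with $\mathcal I=\{1\}$ gives $\mathsf s_k(X)\succ\theta$. We claim that, for a scalar $\zeta\ge0$,

$$
\|Z^*Z-\zeta I\|\prec d^{-c}\theta^2.\tag{13}
$$

For $n=\infty$, take $\zeta=0$. Otherwise let $\eta=y\,(\Pi z)x^\top$ and $\tilde\eta=\eta-\mathbb E_x\eta$. Let $H=\sum_\mu\tilde\eta_\mu$, so that $Z=\Pi C\Pi_1+\sqrt{\lambda_1}H/n$. The quantity $\tau=\|\Pi z(x)\|^2$ is bounded and does not depend on $x$. By (12), it suffices to show

$$
\|H^*H/n-\tau\,\mathbb E_xy^2\,I\|\prec d^{-1/4}.
$$

*Diagonal terms.* We have $\mathbb E_x\eta^*\eta=\tau\,\mathbb E_x[y^2xx^\top]$ and $\|\mathbb E_x\eta\|\lesssim1/d$. By (3) and (5), the degree-two harmonic components of $G(h)$ and $G(h)^2$ have mean squared norm $O(N_2\langle Q^2|Q_2|\rangle)=O(1/d)$. Hence

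$$
\|\mathbb E_x[y^2(xx^\top-I)]\|_2\prec d^{-1/2}.
$$

The matrices $\tilde\eta_\mu^*\tilde\eta_\mu$ have norm and variance $O(d)$. By Bernstein, their average deviates from its mean by $\prec d^{-1/2}$.

*Off-diagonal terms.* Average over random bipartitions of the sample. This gives

$$
\mathbb E\Big\|\sum_{\mu\ne\mu'}\tilde\eta_\mu^*\tilde\eta_{\mu'}\Big\|\le4\,\mathbb E\|H_1^*H_2\|,
$$

where $H_1,H_2$ are the sums over the two parts and are independent given the partition. Bernstein with $R=O(\sqrt d)$ and $v=O(1)$ gives $\mathbb E\|H_1\|\lesssim\sqrt{n\log d}$.

Condition on $H_1$, and let $\omega(x)$ be the projection of $\Pi z(x)$ on its range. That range has dimension at most $d$. So $\mathbb E\omega\omega^*\preceq Cd^{-2}I$ and $\mathbb E|\omega|^4\lesssim\mathbb E|\omega|^2\lesssim1/d$. For every unit $u$,

$$
\|\mathbb E[|x|^2\omega\omega^*]\|\lesssim1/d,\qquad\mathbb E[|\omega|^2\langle u,x\rangle^2]\lesssim d^{-1/2}.
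$$

Bernstein, applied to the centered copies of $y\,\omega x^\top$, bounds the expected norm of the projected $H_2$ by $O(d^{-1/4}\sqrt{n\log d})$. Hence $\mathbb E\|H_1^*H_2\|\lesssim nd^{-1/4}\log d$. This proves (13).

Now $(\widehat C\Pi_1)^*(\widehat C\Pi_1)=X^2+Z^*Z$ on level one. So, up to errors $\prec d^{-c}\theta^2$,

$$
\mathsf s_k(\widehat C)^2\ge\mathsf s_k(X)^2+\zeta,\qquad\|\widehat C\Pi\|^2\le\zeta.
$$

Since $\|\widehat C\|\prec\theta$, it follows that $\mathsf s_k(\widehat C)-\|\widehat C\Pi\|\succ\theta$. Every unit $v$ in the range of $P_k$ satisfies

$$
\mathsf s_k(\widehat C)\le\|\widehat Cv\|\le\|\widehat C\Pi\|+\|\widehat C\|\,\|\Pi_1v\|,
$$

and the lemma follows. ∎

### D.2 No small subspace influences the label

From now on write $x=\sqrt d\,\xi/|\xi|$ with $\xi\sim\mathcal N(0,I_d)$, and view functions of $x$ as functions of $\xi$. For a subspace $U$, put

$$
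\mathrm{Inf}_U(y)=\|y-\mathbb E[y\mid\xi_{U^\perp}]\|_{L^2}.
$$

**Lemma 5.** $\sup_{\dim U=k}\mathrm{Inf}_U(y)\prec\sqrt{k/d}$.

*Proof.* The map $\mathrm{Inf}_U$ is a seminorm bounded by the $L^2$ norm. Composing $G$ with the projection on the ball of radius $2\sqrt r$ changes $y$ by $O_{\mathbb P}(e^{-cr})$ in $L^2$. So we may assume that $G$ is globally $O(1)$-Lipschitz.

Fix $\xi$. The variance of $h_i$ over the teacher is constant in $\xi$. Hence the gradients $\nabla h_i$ are independent centered Gaussian vectors, independent of $h$. They satisfy $\mathbb E_a|\nabla h_i|^2=q(q+d-2)/|\xi|^2$. Therefore $\mathbb E_a\mathbb E_\xi|\nabla y|^2\lesssim1$. The Gaussian Poincaré inequality and rotation invariance give $\mathbb E_a\mathrm{Inf}_U(y)^2\lesssim k/d$ for fixed $U$.

As a function of the standard Gaussian array $(\sqrt D\,a_i)_i$, the influence is $O(D^{-1/2})$-Lipschitz. Rotating $U$ by $O$ changes it by at most

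$$
\|y\circ O-y\|_{L^2}\lesssim\|O-I\|\Big(\sum_i|a_i|^2\Big)^{1/2},
$$

because rotations act on degree-$q$ harmonics through $O^{\otimes q}$. A net of $\exp(O(kd\log d))$ subspaces therefore gives error $O_{\mathbb P}(1/d)$. Gaussian concentration over this net adds $O_{\mathbb P}(\sqrt{kd\log d/D})$. Since $D\gtrsim d^2$, the claim follows. ∎

### D.3 Smooth perturbations reveal little

Write $\|\Delta\|_{2,2}^2=\mathbb E(|\Delta|^2+|\nabla\Delta|^2+|\nabla^2\Delta|^2)$, with Euclidean norms on tensors.

**Lemma 6.** Let $(u,v)$ be standard Gaussian on $\mathbb R^k\times\mathbb R^{d-k}$, and let $\Delta(u,v)\in\mathbb R^k$. For an absolute constant $C$,

$$
d_{\mathrm{TV}}\big((u+\Delta,v),(u,v)\big)\le C\|\Delta\|_{2,2}.
$$

*Proof.* We may assume $\|\Delta\|_{2,2}\le1$. Let $M$ be the Jacobian of $\Delta$ in $u$. Take a smooth $\chi_0:[0,\infty)\to[0,1]$ equal to one on $[0,1/8]$ and zero on $[1/4,\infty)$. For $s\in[0,1]$, set

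$$
\chi=\chi_0(|\Delta|^2+|M|^2),\qquad V_s=\chi\,(I+sM)^{-1}\Delta.
$$

The field $V_s$ is an $O(1)$-Lipschitz function of $(\Delta,M)$ that vanishes at zero. So $\mathbb E(|V_s|^2+|\nabla_uV_s|^2)\lesssim\|\Delta\|_{2,2}^2$.

For smooth compactly supported $\psi$ with $|\psi|\le1$, the chain rule and Gaussian integration by parts give

$$
\frac d{ds}\mathbb E[\chi\,\psi(u+s\Delta,v)]=\mathbb E\big[\psi(u+s\Delta,v)\,(\langle u,V_s\rangle-\operatorname{div}_uV_s)\big].
$$

The second factor has mean square $\mathbb E|V_s|^2+\mathbb E\operatorname{tr}[(\nabla_uV_s)^2]\lesssim\|\Delta\|_{2,2}^2$. Integrate over $s$, and use $\mathbb E(1-\chi)\le8\|\Delta\|_{2,2}^2$. ∎

### D.4 Conclusion of the proof

By Lemma 4, the range of $P_k$ has a basis $v_1,\dots,v_k$ whose linear parts $e_i=\Pi_1v_i$ are orthonormal, with $\max_i\|v_i\|\prec1$. Knowing $P_kz$ is equivalent to knowing

$$
F_i=\langle v_i,z\rangle/\sqrt{\lambda_1}=\langle e_i,\xi\rangle+\Delta_i(\xi),\qquad i\le k,
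$$

where $\Delta_i=\langle e_i,x-\xi\rangle+\langle\Pi_{\ge2}v_i,z\rangle/\sqrt{\lambda_1}$.

Let $\mathcal L$ be the Ornstein–Uhlenbeck operator. Centered functions satisfy $\|f\|_{2,2}^2\le2\|\mathcal Lf\|_{L^2}^2$. A degree-$j$ harmonic $f$ of $x$ satisfies $\mathcal Lf=-j(j+d-2)|\xi|^{-2}f$. Hence

$$
\mathcal L\langle e_i,x-\xi\rangle=\langle e_i,x\rangle\Big(\frac{|\xi|}{\sqrt d}-\frac{d-1}{|\xi|^2}\Big),
$$

which has mean square $O(1/d)$.

The image under $\mathcal L$ of the second part of $\Delta_i$ has mean square $O(\|v_i\|^2\lambda_1^{-1}\sup_{j\ge2}j^4\lambda_j)$. The supremum is $O(d^{-2})$, since $\lambda_j\lesssim1/N_j$ and $N_j\gtrsim(j+d)^6$ for $j\ge6$. Summing over $i$ gives $\|\Delta\|_{2,2}\prec\sqrt{k/d}$.

Let $U=\operatorname{span}(e_1,\dots,e_k)$, and split $\xi=(u,v)$ along $U$ and $U^\perp$. Then $F=u+\Delta$. Put $\bar y=\mathbb E[y\mid v]$. For measurable $|\psi|\le1$, independence gives $\mathbb E[\bar y\,\psi(u)]=0$. Lemmas 5 and 6 therefore yield, uniformly in $\psi$,

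$$
|\mathbb E[y\,\psi(F)]|\le\mathrm{Inf}_U(y)+4\,d_{\mathrm{TV}}\big((F,v),(u,v)\big)\prec\sqrt{k/d}.
$$

Taking $\psi(F)=\mathbb E[y\mid F]/2$ shows that $\|\mathbb E[y\mid F]\|_{L^2}^2\prec\sqrt{k/d}$. The least risk of a function of $F$ is $\mathbb E_xy^2-\|\mathbb E[y\mid F]\|_{L^2}^2$, and $\mathbb E_xy^2$ was bounded below in Appendix A. ∎
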